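# Largest steady-state dynamic range in excitable networks: effects of homogeneity and reciprocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic range of an excitable network is usually optimized by tuning the coupling strength of a fixed topology. Here we optimize over the network itself. For the steady-state equations of the two-state Kinouchi–Copelli model, we prove that among all undirected weighted networks, of any size and on either side of the transition, dynamic range is largest exactly when every node has weighted degree one. The maximum is 22.46 dB, and the same networks have the largest normalized response to every stimulus. Directed networks can do better. If a measure of non-reciprocity is at most $K$, the best dynamic range is $\frac{20}{3}\log_{10}K$ dB up to a bounded additive term. These results carry over to the stochastic model in the limit of weak links, when non-reciprocity is bounded and spontaneous activity stays away from saturation. We prove this for asynchronous updating at any largest eigenvalue $\lambda$, and for synchronous updating when $\lambda\le 1$.

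---

Sensory tissue, like many systems of coupled excitable units, distinguishes a much wider range of stimuli than any of its units can. Kinouchi and Copelli [1] found that this *dynamic range* peaks when an undirected random network, a model of gap junctions, is tuned to the onset of self-sustained activity. Experiments support this prediction [2]. Larremore, Shew and Restrepo [3] placed the onset at largest eigenvalue $\lambda=1$ and asked which topology is best. Their expansion near $\lambda=1$, extended in Ref. [4], favors homogeneous networks. Ref. [1] had suggested instead that the random network is a lower bound, and simulations of sparse lattices [5], layered networks [6] and hierarchical modular networks [7] do find larger ranges. These studies rely on approximations or compare particular families. To our knowledge, no optimum over all topologies has been established. In this Letter, we solve the optimization problem for the steady-state equations of Ref. [3], exactly for undirected networks and up to an additive constant for directed ones. We then give conditions under which the solution holds for the stochastic dynamics.

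We consider the two-state model analyzed in Ref. [3]. Each of $N$ nodes is resting ($X_i^t=0$) or excited ($X_i^t=1$). When an excited node is updated, it returns to rest. When a resting node is updated, it becomes excited with probability

$$\tilde s_i^{\,t}=1-(1-\eta)\prod_j(1-A_{ij}X_j^t),$$

where $\eta\in(0,1)$ is the stimulus and $A_{ij}\ge0$ is the weight of the link from $j$ to $i$. At each time step, nodes are updated independently with probability $\theta>0$. The synchronous model of Refs. [1,3] has $\theta=1$, and we call $\theta\le1/2$ asynchronous. For every $\theta$, treating nodes as independent and links as weak gives the steady-state equation

$$p_i=(1-p_i)s_i,\qquad s_i=s\big((Ap)_i\big),\qquad s(I)=1-(1-\eta)e^{-I},\tag{1}$$

which is Eq. (4) of Ref. [3]. We first study Eq. (1), with no further approximation, for an arbitrary nonnegative matrix $A$. It is equivalent to

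$$\psi(p_i)=h+(Ap)_i,\qquad h=-\ln(1-\eta),\qquad \psi(p)=\ln\frac{1-p}{1-2p}=\sum_{k\ge1}\frac{2^k-1}{k}p^k.\tag{2}$$

The response is $F(\eta)=\langle p\rangle$, where $\langle\cdot\rangle$ averages over nodes. It rises from $F_0=F(0^+)$ to $1/2$, and we normalize it as

$$R(\eta)=\frac{F(\eta)-F_0}{1/2-F_0}.$$

Let $\eta_x$ solve $R(\eta_x)=x$. With the usual 10% and 90% thresholds, the dynamic range is $\Delta=10\log_{10}(\eta_{0.9}/\eta_{0.1})$. Ref. [3] also uses a one-threshold measure, which in this notation is $\Lambda=-10\log_{10}\eta_x$. Lemma 1 below shows that these quantities are well defined.

Our benchmark is the homogeneous critical solution studied in Ref. [1]. Call a network *regular critical* if $d_i=\sum_jA_{ij}$ equals one for all $i$. Its steady state is uniform, and its normalized response $R^*$ solves $G(R^*)=h$, where

$$G(x)=\ln\frac{1-x/2}{1-x}-\frac x2=\sum_{k\ge2}\frac{1-2^{-k}}{k}x^k.\tag{3}$$

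The function $G$ is increasing and convex, and $G(x)\ge 3x^2/8$. The thresholds are

$$\eta^*_{0.1}=1-\tfrac{18}{19}e^{0.05}=0.0040589\ldots,\qquad \eta^*_{0.9}=1-\tfrac2{11}e^{0.45}=0.71485\ldots,$$

so that $\Delta^*=22.458\ldots$ dB. Uncoupled nodes give 11.9 dB.

The first step is to remove the spontaneous activity. Let $p^0=\lim_{\eta\to0}p$, and define

$$z_i=1-2p_i^0,\qquad \xi_i=\frac{2(p_i-p_i^0)}{z_i},\qquad B_{ij}=A_{ij}z_j,\qquad \langle f\rangle_z=\frac{\langle zf\rangle}{\langle z\rangle}.$$

Thus $\xi_i$ is the normalized response of node $i$, and $R=\langle\xi\rangle_z$. Products and functions of vectors are taken entrywise.

**Lemma 1.** *Let $A$ be any nonnegative matrix.*

*(i) Equation (1) has a unique solution in $[0,1]^N$. It is continuous and nondecreasing in $\eta$, and it dominates every $q\in[0,1/2)^N$ with $\psi(q)\le h+Aq$.*

*(ii) We have $\eta\le\xi_i<1$, and for $\eta<\eta'$,*

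$$R(\eta')-R(\eta)\ge(1-R(\eta))(\eta'-\eta).\tag{4}$$

*(iii) The spectral radius of $B$ is at most one. Moreover, $p^0=0$ if and only if $\lambda\le1$.*

*Proof.* Part (i) is the standard argument for concave monotone maps. The function $\varphi=\psi^{-1}:[0,\infty)\to[0,1/2)$ is increasing and concave, with $\varphi(0)=0$. Iterating $p\mapsto\varphi(h+Ap)$ from zero gives a positive solution $p$. If $q$ is as stated and $c=\max_i q_i/p_i>1$, then

$$q\le\varphi(h+cAp)<\varphi\big(c(h+Ap)\big)\le cp,$$

a contradiction. Uniqueness and monotonicity follow, and uniqueness gives continuity by compactness.

For (ii), Eq. (1) gives $(1-2p_i)/(1-\eta)=e^{-(Ap)_i}/(1+s_i)$, which is nonincreasing in $\eta$. Hence $(1-\xi_i)/(1-\eta)$ is positive and nonincreasing, and tends to one as $\eta\to0$. Both claims follow.

For (iii), note that $Ap\le\psi(p)\le p/(1-2p)$. The positive vector $y=p/(1-2p)$ therefore satisfies $A\,\mathrm{diag}(1-2p)\,y\le y$, so this matrix has spectral radius at most one. Letting $\eta\to0$ proves the claim for $B$. If $p^0=0$, then $B=A$ and $\lambda\le1$. If $p^0\ne0$, then $Ap^0=\psi(p^0)\ge cp^0$ for some $c>1$, so $\lambda>1$. ∎

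Above its baseline, then, every network responds through a matrix $B$ that is at most critical. Subtracting $\psi(p^0)=Ap^0$ from Eq. (2) gives the exact equation

$$\ln\frac{1-\rho_i\xi_i}{1-\xi_i}=h+\tfrac12(B\xi)_i,\qquad \rho_i=\frac{z_i}{1+z_i}.\tag{5}$$

Put $r_i=1/2-\rho_i=p_i^0/(1+z_i)$, so that $p_i^0/2\le r_i\le1/2$. Since $\ln(1-\rho\xi)\ge\ln(1-\xi/2)+r\xi$, Eq. (5) implies

$$G(\xi)+r\xi+\tfrac12(\xi-B\xi)\le h.\tag{6}$$

We now turn to undirected networks. We measure the distance of a network from the regular critical ones by

$$D=\big\langle(1-B\mathbf 1)^2+p^0\big\rangle_z .$$

This vanishes exactly for regular critical networks. When $\lambda\le1$, it equals $\langle(d-1)^2\rangle$.

**Theorem 1.** *Let $A$ be any symmetric nonnegative matrix, of any size and with any largest eigenvalue. The solution of Eq. (1) has the following properties.*

*(a) $R(\eta)\le R^*(\eta)$ for all $\eta\in(0,1)$. Equality at any one $\eta$ holds if and only if $A$ is regular critical.*

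*(b) $\Delta\le\Delta^*-D/10$.*

*In particular, the regular critical networks are the only undirected maximizers of $\Delta$, and of $\Lambda$ at every threshold.*

*Proof of (a).* The matrix $B$ is self-adjoint for the inner product $\langle fg\rangle_z$, whose norm we denote by $\|\cdot\|$. By Lemma 1(iii), $\|B\|\le1$. Set

$$x=R(\eta),\qquad V=\xi/x,\qquad \omega=V-1,\qquad Q=\langle V(V-BV)\rangle_z\ge0.$$

Then $\langle\omega\rangle_z=0$, and convexity gives $G(\xi)\ge G(x)+xG'(x)\omega$. Multiplying Eq. (6) by $V$ and averaging, we obtain

$$h-G(x)\ \ge\ xG'(x)\|\omega\|^2+x\langle rV^2\rangle_z+\tfrac12xQ.\tag{7}$$

Hence $G(x)\le h=G(R^*)$. Equality forces $V=\mathbf 1$, $r=0$ and $Q=0$. These give $B=A$ and $A\mathbf 1=\mathbf 1$. ∎

Part (b) does not follow from (a), which moves both thresholds to the right. We must show that the upper threshold moves by a smaller factor than the lower one. We do this by using the symmetry of $B$ to compare the states of the network at the two stimuli.

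*Proof of (b).* Write $\eta_{0.1}=(1+\varepsilon)\eta^*_{0.1}$, where $\varepsilon\ge0$ by (a). Lemma 1(ii) gives $\eta_{0.9}\le0.9$, and we always have $D\le1+\|B\mathbf 1\|^2+1/2\le5/2$. If $\varepsilon\ge1/2$, then

$$\Delta^*-\Delta\ge10\log_{10}(1.5\,\eta^*_{0.9}/0.9)>0.7>D/10.$$

We may therefore assume $\varepsilon<1/2$.

*The lower threshold.* Let $h$, $V$, $\omega$ and $Q$ refer to the stimulus $\eta_{0.1}$. We have

$$h-G(0.1)\le\frac{\varepsilon\eta^*_{0.1}}{1-1.5\eta^*_{0.1}}\le0.0041\,\varepsilon,\qquad G'(0.1)=0.08479\ldots$$

Equation (7) then yields

$$2\|\omega\|^2+24\langle rV^2\rangle_z+12Q\le\varepsilon.\tag{8}$$

Since $1=(V-\omega)^2\le7V^2+\frac76\omega^2$ and $r\le1/2$, it follows that

$$\langle r\rangle_z\le7\varepsilon/24.\tag{9}$$

The spectrum of $I-B$ lies in $[0,2]$, so $\|\mathbf 1-B\mathbf 1\|\le\sqrt{2Q}+2\|\omega\|$. By Eq. (8) and the Cauchy–Schwarz inequality, the square of this is at most $13\varepsilon/6$. Adding $\langle p^0\rangle_z\le2\langle r\rangle_z$ gives

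$$D\le2.75\,\varepsilon.\tag{10}$$

*The upper threshold.* Let $\zeta$ be the vector $\xi$ at the stimulus $\eta_{0.9}$, so that $\langle\zeta\rangle_z=0.9$. Define

$$U=\tfrac12B\zeta,\quad W=U-0.45,\quad k=-\langle W\rangle_z,\quad S=\|W\|^2,\quad \sigma=\|\zeta-0.9\|,\quad \tau=\frac{1-\eta_{0.9}}{1-\eta^*_{0.9}}.$$

Here $W\ge-0.45$, and $\tau\le1$ by (a). Put $y=(1-\eta_{0.9})e^{-U}=\frac{2}{11}\tau e^{-W}$, so that $y\le0.286\,\tau$. Solving Eq. (5) for $\zeta$ gives

$$1-\zeta=\frac{(1-\rho)y}{1-\rho y}=\frac{y}{2-y}+\frac{ry(1-y)}{(1-\rho y)(1-y/2)}.\tag{11}$$

The last term lies in $[0,ry]$. The term before it is at most $\tau f(W)$, where

$$f(W)=\frac1{11e^W-1}=\sum_{n\ge1}11^{-n}e^{-nW}.$$

Because $f''$ is decreasing, so is $[f(W)-f(0)-f'(0)W]/W^2$. Evaluating it at $W=-0.45$, where $f=0.16628\ldots$, shows that $10f(W)\le1-1.1W+0.83W^2$ for $W\ge-0.45$. Averaging Eq. (11) now gives

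$$1/\tau\le1+1.1k+0.83S+2.86\langle r\rangle_z.\tag{12}$$

We bound $k$ and $S$ using three inequalities. First, $y/(2-y)$ is a $0.2$-Lipschitz function of $U\ge0$. Since $\sigma$ is the least distance from $\zeta$ to a constant and $r^2\le r/2$, Eqs. (9) and (11) give

$$\sigma\le0.2\sqrt S+0.286\|r\|\le0.2\sqrt S+0.11\sqrt\varepsilon.\tag{13}$$

Second, $\|U\|^2\le\|\zeta\|^2/4=0.45^2+\sigma^2/4$, which is the same as

$$S\le\sigma^2/4+0.9k.\tag{14}$$

Third, Eq. (6) at the lower threshold and the convexity of $G$ give

$$\tfrac12BV\ge\tfrac12+\big(\tfrac12+G'(0.1)\big)\omega-0.041\varepsilon.$$

By the self-adjointness of $B$,

$$0.45-k+\langle\omega W\rangle_z=\langle VU\rangle_z=\tfrac12\langle\zeta\,BV\rangle_z\ge0.45-0.585\,\sigma\|\omega\|-0.037\varepsilon.$$

Thus $k\le0.037\varepsilon+\|\omega\|(\sqrt S+0.585\sigma)$. Using $\|\omega\|\le\sqrt{\varepsilon/2}$ and Eq. (13), we find

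$$k\le0.083\,\varepsilon+0.79\sqrt{\varepsilon S}.\tag{15}$$

Substituting Eqs. (13) and (15) into Eq. (14) gives $0.99S\le0.722\sqrt{\varepsilon S}+0.078\varepsilon$. Therefore $\sqrt S\le0.83\sqrt\varepsilon$ and $k\le0.74\varepsilon$. Equations (9) and (12) then give $1-\tau\le1/\tau-1\le2.25\varepsilon$, and so

$$\frac{\eta_{0.9}}{\eta^*_{0.9}}=1+(1-\tau)\frac{1-\eta^*_{0.9}}{\eta^*_{0.9}}\le1+0.9\varepsilon.$$

Finally, by Eq. (10),

$$\Delta^*-\Delta\ge10\log_{10}\frac{1+\varepsilon}{1+0.9\varepsilon}\ge\frac{0.434\,\varepsilon}{1+\varepsilon}\ge0.28\,\varepsilon\ge D/10.\qquad∎$$

It is useful to compare Theorem 1 with earlier results. The closest rigorous one is due to Lemonnier, Scaman and Vayatis [8, Theorem 3]. They bound the final size of a randomly seeded cascade by that of a homogeneous model with the same symmetrized spectral radius. The case $\lambda\le1$ of part (a) is the analogue of their bound for Eq. (1). Their bound concerns total activity, so it does not control the response above a spontaneous baseline, nor a ratio of two thresholds. Our passage from $A$ to $B$ is modeled on the classical duality between supercritical and subcritical branching processes (see Ref. [9]).

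Part (a) also gives the universal bound $F(\eta)-F_0\le\sqrt{2h/3}$. Within Eq. (1), no undirected arrangement of hubs, modules or hierarchies improves on the square-root law of Ref. [1], even in its prefactor.

Part (a) extends to $m\ge2$ states, where Eq. (1) becomes $p_i=(1-(m-1)p_i)s_i$ [4] and the response saturates at $1/m$. Take $z=1-mp^0$ and $\xi=m(p-p^0)/z$. Then Eq. (5) holds with $B/m$ in place of $B/2$ and with $\rho_i=(m-1)z_i/(1+(m-1)z_i)\le1-1/m$. The same proof applies, with $(1-1/m)^k$ in place of $2^{-k}$ in Eq. (3). We claim part (b) only for $m=2$.

Ref. [3] also suggests that the mutual information between stimulus and response peaks at $\lambda=1$. Part (a) proves this for a quantized readout, provided weak stimuli are sufficiently common.

**Corollary 1.** *Let $\eta$ be random, and suppose that $R^*(\eta)$ has a nonincreasing density on $(0,1)$. For any integer $\ell\ge1$, regular critical networks maximize the mutual information between $\eta$ and $Y=\lceil\ell R(\eta)\rceil$ among undirected networks.*

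*Proof.* The mutual information is the entropy $H(Y)$. The distribution $\pi$ of $Y^*=\lceil\ell R^*(\eta)\rceil$ is nonincreasing, and $Y\le Y^*$. By Gibbs' inequality, $H(Y)\le-\mathbb E\ln\pi(Y)\le-\mathbb E\ln\pi(Y^*)=H(Y^*)$. ∎

We next ask how much can be gained by giving links a direction. Define the *non-reciprocity* $\kappa$ to be the least number for which there are weights $1\le w_i\le\kappa$ with

$$\langle w(Bf)^2\rangle_z\le\langle wf^2\rangle_z\quad\text{for all }f,\tag{16}$$

and set $\kappa=\infty$ if there are none. Undirected networks have $\kappa=1$. For a strongly connected network, let $u$ and $v$ be the right and left Perron vectors of $B$. The Schur test shows that $w_i\propto v_i/(z_iu_i)$ satisfies Eq. (16): multiply $(Bf)_i^2\le u_i\sum_jB_{ij}f_j^2/u_j$ by $v_i/u_i$ and sum over $i$. For $\lambda\le1$, therefore, $\kappa$ is at most $\max_i(v_i/u_i)/\min_i(v_i/u_i)$, where $u$ and $v$ are the eigenvectors used in Ref. [3].

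**Theorem 2.** *For every nonnegative $A$, the solution of Eq. (1) satisfies $R\le2\kappa^{1/3}\sqrt h$. For every $K\ge1$,*

$$\tfrac{20}3\log_{10}K+4\ \le\ \sup_{A:\ \kappa\le K}\Delta\ \le\ \tfrac{20}3\log_{10}K+26.$$

*The lower bound is achieved by networks with $\lambda=1$ and arbitrarily small link weights.*

*Proof.* Suppose $\kappa<\infty$. Equation (16) implies $\langle w\xi(\xi-B\xi)\rangle_z\ge0$, so Eq. (6) gives $\langle w\xi(\frac38\xi^2-h)\rangle_z\le0$. The function $P(x)=\frac38x^3-hx+h^{3/2}$ is convex and nonnegative for $x\ge0$. Hence

$$P(R)\le\langle P(\xi)\rangle_z\le\langle wP(\xi)\rangle_z\le\kappa h^{3/2}.$$

If $R>2\kappa^{1/3}\sqrt h$, then $hR\le R^3/4$, and so $P(R)\ge R^3/8>\kappa h^{3/2}$, a contradiction. This proves the first claim. It implies $\eta_{0.1}\ge\kappa^{-2/3}/401$, which together with $\eta_{0.9}\le0.9$ gives the upper bound.

For the lower bound, let $g=K^{1/3}$ and take two groups of $n$ nodes. For $i$ in group $\alpha$ and $j$ in group $\beta$, set $A_{ij}=C_{\alpha\beta}/n$, where

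$$C=\begin{pmatrix}1-1/g&1/g^2\\ g&0\end{pmatrix}.$$

The Perron vectors are $u=(1,g)$ and $v=(1,g^{-2})$, with $\lambda=1$. Thus $\kappa\le g^3=K$. The steady state takes a value $p_\alpha$ on each group, and $R=p_1+p_2$.

We have $\psi(q)\le q+2q^2$ on $[0,1/8]$, and $\psi(1/10)<1/8$. The vector $q=(1/(8g),\,1/10)$ therefore satisfies $\psi(q)\le h+Cq$ at $h=5/(32g^2)$. By Lemma 1(i), $\eta_{0.1}\le5/(32g^2)$.

On the other hand, $R=0.9$ requires $p_1>0.4$. The first row of $C$ sums to at most one, so this requires $h\ge\ln3-1/2$, and $\eta_{0.9}\ge0.45$. Hence $\Delta\ge10\log_{10}(2.88g^2)$ for every $n$. ∎

Already at $g=8$ this network beats every undirected one. It consists of a nearly critical population driving an amplifying layer, a mechanism related to the layered networks simulated in Ref. [6]. The example is consistent with the perturbative formula of Ref. [3], whose factor $\langle vu^2\rangle/(\langle v\rangle\langle u\rangle^2)$ can be small when $u\ne v$. It shows, however, that homogeneity is not optimal once links may be directed.

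We now return to the stochastic model. Suppose that $A_{ij}\le a$ for all $i,j$, with $0<a\le1/2$. The all-resting state can be reached from every state in one step, so the stationary distribution is unique. Let $\tilde F(\eta)$ be the stationary mean fraction of excited nodes. Finite-time accuracy of mean-field equations under weak links is known for broad classes of network processes [10]. Here we need accuracy in the stationary state, with no bound on the degrees.

**Theorem 3.** *(a) If $\theta\le1/2$, then for every network, directed or not, the stationary distribution satisfies*

$$|\Pr(X_i=1)-p_i|\le3\sqrt{a/\eta^3}\;p_i\quad\text{for all }i.$$

*(b) Let $\theta=1$ and fix $K$. As $a\to0$, $\tilde F(\eta)-F(\eta)\to0$ uniformly over $\eta\in(0,1)$, over $N$, and over networks with $\lambda\le1$ and $\kappa\le K$.*

*Proof.* We use two facts in both parts. First, $e^{-(1+2a)A_{ij}}\le1-A_{ij}\le e^{-A_{ij}}$ and $2Ie^{-I}\le1$, so

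$$|\tilde s_i^{\,t}-s((AX^t)_i)|\le a.\tag{17}$$

Second, the variables $\nu_i^{t+1}=X_i^{t+1}-\mathbb E[X_i^{t+1}\mid X^t]$ have mean zero and variance at most $\theta$. They are uncorrelated for distinct pairs $(i,t)$, because nodes are updated independently given the past.

(a) Take the stationary process indexed by $t\in\mathbb Z$, and put $b_i=1-\theta(1+s_i)\in[0,1-\theta]$. By Eq. (1),

$$X^{t+1}-p=b(X^t-p)+\nu^{t+1}+\theta(1-X^t)(\tilde s^{\,t}-s).$$

Iterating backwards gives $X^0-p=M+Z$, where

$$M=\sum_{n\ge0}b^n\nu^{-n},\qquad Z=\theta\sum_{n\ge0}b^n(1-X^{-n-1})(\tilde s^{\,-n-1}-s).$$

The $M_i$ are uncorrelated, with mean zero and variance at most $\theta/(1-b_i^2)\le1$. Since $p_i=s_i/(1+s_i)$, we also have

$$\mathbb E|Z_i|/p_i\le\mathbb E|\tilde s_i^{\,0}-s_i|/s_i.\tag{18}$$

Let $\gamma=\max_i\mathbb E|Z_i|/p_i$, let $i$ attain the maximum, and put $I=(Ap)_i$. If $I=0$, then row $i$ of $A$ vanishes and $\gamma=0$. Otherwise, concavity gives $|s(I')-s(I)|\le c|I'-I|$ for all $I'\ge0$, where

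$$c=(s_i-\eta)/I\le\min(1,1/I)\le I^{-1/2}.$$

Every $p_j$ is at least $\eta/2$, so $\mathbb E(AM)_i^2\le ad_i\le2aI/\eta$. Also $\mathbb E|(AZ)_i|\le\gamma I$. Equations (17) and (18) now give

$$s_i\gamma\le a+\sqrt{2a/\eta}+(s_i-\eta)\gamma.$$

Hence $\gamma\le3\sqrt{a/\eta^3}$. Since $\mathbb EM=0$, part (a) follows.

(b) Here $B=A$ and $z=\mathbf 1$. By Eq. (16), $A$ has norm at most one for $\|f\|_w^2=\langle wf^2\rangle/\langle w\rangle$, and $\langle|f|\rangle\le\sqrt K\|f\|_w$. Fix $\delta\in(0,1)$. Balancing the transitions of each node shows that both $F$ and $\tilde F$ lie in $[\eta/(1+\eta),1/2]$. They thus differ by at most $\delta$ if $\eta>1-\delta$, and we may assume $\eta\le1-\delta$.

We first show that the deterministic iteration $q^{t+1}=(1-q^t)s^t$, with $s^t=s(Aq^t)$, approaches $p$ uniformly from any $q^0\in[0,1]^N$. We have

$$q^{t+1}-p=-s^t(q^t-p)+(1-p)(s^t-s)=-s(q^t-p)+(1-q^t)(s^t-s).$$

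At each node, use the form whose first coefficient is $\mu=\min(s^t,s)$. Since $|s^t-s|=(1-\mu)(1-e^{-|A(q^t-p)|})$, we obtain

$$|q^{t+1}-p|\le\mu|q^t-p|+(1-\mu)\big(1-e^{-A|q^t-p|}\big).\tag{19}$$

Let $H^n_i=\sup_{t\ge nT}|q_i^t-p_i|\le1$, with $L$ and $T$ to be chosen. At nodes with $d_i\le L$, we have $\mu_i\le\beta=1-\delta e^{-L}$, and Eq. (19) gives

$$H_i^{n+1}\le1-e^{-(AH^n)_i}+\beta^T.$$

The indicator of the remaining nodes has norm at most $\|A\mathbf 1\|_w/L\le1/L$. The function $y\mapsto(1-e^{-\sqrt y})^2$ is concave, so Jensen's inequality gives

$$\|H^{n+1}\|_w\le1-e^{-\|H^n\|_w}+\beta^T+1/L.$$

Put $c_0=\delta-1+e^{-\delta}>0$, and choose $L$ and then $T$ so that $\beta^T+1/L\le c_0/2$. The nonincreasing sequence $\|H^n\|_w$ then drops by at least $c_0/2$ at each step as long as it exceeds $\delta$. Thus $\|q^{t_0}-p\|_w\le\delta$ at time $t_0=T\lceil2/c_0\rceil$, which depends only on $\delta$.

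Now condition on $X^0$ and take $q^0=X^0$. Then $X^t-q^t=M^t+Z^t$, where $M^0=Z^0=0$ and

$$M^{t+1}=-s^tM^t+\nu^{t+1},\qquad Z^{t+1}=-s^tZ^t+(1-X^t)(\tilde s^{\,t}-s^t).$$

The $M_i^t$ are uncorrelated, with mean zero and variance at most $t$. Hence $\mathbb E\|AM^t\|_w^2\le ta\|A\mathbf 1\|_w\le ta$. Since $s(\cdot)$ is 1-Lipschitz, Eq. (17) gives

$$\mathbb E\|Z^{t+1}\|_w\le2\,\mathbb E\|Z^t\|_w+a+\sqrt{ta}.$$

Averaging over a stationary $X^0$, we conclude that

$$|\tilde F-F|\le\sqrt K\left[\delta+2^{t_0}\big(a+\sqrt{t_0a}\big)\right].$$

Letting $a\to0$ and then $\delta\to0$ completes the proof. ∎

A finite network eventually falls silent without stimulus, so its baseline must be measured under a small background stimulus. We take this background to be $a^{1/4}$. Let $\tilde\Delta$ be the dynamic range of $\tilde F$ on $[a^{1/4},1)$, with baseline $\tilde F(a^{1/4})$. If a threshold is crossed more than once, any crossing may be used.

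**Corollary 2.** *Consider a sequence of networks with $a\to0$, with $\kappa$ bounded, and with $F_0$ bounded away from $1/2$. Suppose that either $\theta\le1/2$, or $\theta=1$ and $\lambda\le1$. Then $\tilde\Delta-\Delta\to0$. In particular, undirected networks satisfy*

$$\tilde\Delta\le\Delta^*-D/10+o(1),$$

*and regular critical networks attain $\Delta^*$ in the limit.*

*Proof.* By Theorem 3, $\tilde F-F\to0$ uniformly on $[a^{1/4},1)$. By Theorem 2, $F(a^{1/4})-F_0\to0$. The two normalized responses therefore differ by $o(1)$ uniformly. For $x=0.1$ or $0.9$, any stochastic threshold $\tilde\eta_x$ thus has $R(\tilde\eta_x)\to x$, and Eq. (4) gives $\tilde\eta_x-\eta_x\to0$. Since $\eta_x\ge\kappa^{-2/3}/401$, the ratio $\tilde\eta_x/\eta_x$ tends to one. ∎

Two cases remain outside these stochastic results. The first is that of strong links, as in the sparse networks of Refs. [5–7], where Eq. (1) need not be accurate. The second is synchronous updating with $\lambda>1$, for which our results concern only the steady-state equation.

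In the second case the steady state can be unstable. The synchronous iteration has Jacobian

$$-I+\mathrm{diag}(1-2p)\big[A+\mathrm{diag}\big(1/(1-p)\big)\big].$$

On an undirected regular bipartite network of weighted degree $d>1$, this matrix has an eigenvalue below $-1$ for small $\eta$, because $d=\psi(p^0)/p^0>1/(1-p^0)$. We do not know whether such oscillations can raise the dynamic range above $\Delta^*$.

To summarize, we have determined which topologies maximize dynamic range in the steady-state theory of two-state excitable networks, and shown that the answer holds for the weakly linked stochastic model under the conditions of Corollary 2. Among undirected networks, criticality and homogeneity together are necessary and sufficient for optimality, and they yield 22.46 dB. Among directed networks, the best dynamic range grows asymptotically by $20/3$ dB per decade of non-reciprocity. In this setting, the pressure toward homogeneity proposed in Ref. [3] applies to reciprocal couplings such as gap junctions, while any larger range requires directed links.
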